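# A Strict Hierarchy of Defeasible Logics under Bounded Incremental Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare propositional defeasible logics by translations that are applied separately to the parts of a theory. The size of a translated part must be bounded by some function of the number of symbols in that part. Under this criterion the four principal logics of the framework **DL** form a hierarchy:

$$\mathbf{DL}(\partial)\equiv\mathbf{DL}(\delta)\prec\mathbf{DL}(\delta^*)\prec\mathbf{DL}(\partial^*).$$

Thus team defeat is strictly less expressive than individual defeat, and the treatment of ambiguity matters only under individual defeat. Each simulation that exists can be made linear. In each of the five remaining directions, the optimal expansion for theories drawing on $N$ rule labels is $\Theta(\log N)$.

We then consider all ambiguity blocking logics that resolve conflicts by a consistent first-order condition. Team defeat simulates such a logic exactly when the condition is invariant under folding, a form of bisimulation. No logic of this kind simulates all the others.

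## 1 Introduction

A defeasible logic must decide what to conclude when there are rules both for and against a literal. The logics of the framework **DL** (Antoniou et al. 2000) differ in two decisions.

The first concerns how a conflict is won. Under *team defeat*, each opposing rule may be overridden by a different supporting rule. Under *individual defeat*, one supporting rule has to override them all. The second concerns a conflict that nobody wins. Under *ambiguity blocking* the disputed literal plays no further part, while under *ambiguity propagation* it can still be used to oppose other conclusions. The team defeat logics are $\mathbf{DL}(\partial)$, which blocks, and $\mathbf{DL}(\delta)$, which propagates. Their individual defeat counterparts are $\mathbf{DL}(\partial^*)$ and $\mathbf{DL}(\delta^*)$.

Maher (2012) asked whether these logics differ in substance, or whether one can be implemented by translation into another. He required a translation to remain correct when the same material is added to the original and the translated theory. That paper and its sequel (Maher 2013) found all four logics equally expressive when facts are added, and separated only by ambiguity when rules are added. When arbitrary theories are added the test becomes too strict, because the addition is itself read differently by the two logics.

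This leaves unanswered the question for a rule base assembled from parts that carry their own priorities. An implementation by translation would translate each part and combine the results. In this paper we determine when that can be done, for finite propositional theories. We ask only that the size of a translated part be bounded by some function of the number of symbols in the part.

The main result is a complete classification, and it reverses the earlier picture. The two team defeat logics are equivalent, and neither can simulate individual defeat. Of the two individual defeat logics, the blocking one is strictly more expressive. Individual defeat is also out of reach of propositional logic programs under the stable and well-founded semantics. We measure the gaps in the hierarchy exactly: a translation can cross them by reading the binary encodings of rule labels, at a cost logarithmic in the number of labels, and this cost is necessary.

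A second result identifies what team defeat can express. Any consistent first-order condition on the competing rules defines an ambiguity blocking logic. Team defeat simulates this logic if and only if the condition is unaffected by merging rules that play the same role in a conflict. Moreover, teams of at most $1,2,3,\ldots$ rules give a strictly increasing sequence of logics, although unlimited teams lie below all of them.

Section 2 recalls the logics, and Section 3 defines incremental simulation and states the classification. Sections 4 and 5 compare the two forms of defeat, Section 6 treats ambiguity, and Section 7 gives the logarithmic translation. Section 8 addresses logics with other conflict conditions. We end with a discussion of related work.

## 2 Defeasible Logic

An *item* is a fact, a rule or a priority. A fact is a literal. A rule has a label $r$, a finite set $A(r)$ of body literals and a head literal. It is strict ($\to$), defeasible ($\Rightarrow$) or a defeater ($\leadsto$). A priority is a statement $r>s$ about two labels. The complement of a literal $q$ is ${\sim}q$, and rules with complementary heads *oppose* each other.

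A *theory* is a finite set of items in which distinct rules have distinct labels, $>$ is acyclic, and any two rules related by $>$ oppose each other. The last two conditions are the well-formedness conditions of Antoniou et al. (2001). As in Governatori and Maher (2017), $>$ is a relation on labels, so a priority may mention an absent rule. It then has no effect.

We write $D+D'$ for the union of two theories. Atoms and labels are called *names*. The *size* of a theory is its number of symbol occurrences, each name counting as one symbol. The facts, rules, strict rules, and strict or defeasible rules of a theory form the sets $F$, $R$, $R_s$ and $R_{sd}$. The suffix $[q]$ selects the rules with head $q$.

Conclusions have the form $+t\,q$ or $-t\,q$, where $t$ is a tag. Each logic has the strict tag $\Delta$, a defeasible tag $d$, and a tag $e$ by which opposing rules are assessed. In the four logics, $(d,e)$ is $(\partial,\partial)$, $(\delta,\sigma)$, $(\partial^*,\partial^*)$ and $(\delta^*,\sigma^*)$.

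We present the inference rules as three-valued equations. Let $t(q)$ be $1$ if $+t\,q$ is concluded, $0$ if $-t\,q$ is concluded, and $\frac12$ otherwise. Let $\wedge$ be minimum, $\vee$ maximum, and $\overline{x}=1-x$. An empty conjunction is $1$ and an empty disjunction is $0$. For a rule $r$, put $t(r)=\bigwedge_{a\in A(r)}t(a)$. We use the abbreviations

$$\mathit{one}(q)=\bigvee_{r\in R_{sd}[q]}d(r),\qquad \mathit{opp}(q)=\bigvee_{s\in R[{\sim}q]}\big(e(s)\wedge\overline{\mathit{beaten}(s)}\big),$$

$$\mathit{beaten}(s)=\bigvee_{r\in R_{sd},\,r>s}d(r),\qquad \mathit{under}(s)=\bigvee_{r\in R,\,r>s}d(r).$$

All four logics have the equations

$$\Delta(q)=[q\in F]\vee\bigvee_{r\in R_s[q]}\Delta(r), \tag{1}$$

$$d(q)=\Delta(q)\vee\big(\overline{\Delta({\sim}q)}\wedge W(q)\big). \tag{2}$$

Here $W(q)$ says that $q$ wins its conflict. For team defeat and individual defeat, respectively,

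$$W(q)=\mathit{one}(q)\wedge\overline{\mathit{opp}(q)}, \tag{3}$$

$$W(q)=\bigvee_{r\in R_{sd}[q]}\Big(d(r)\wedge\bigwedge_{s\in R[{\sim}q],\ r\not>s}\overline{e(s)}\Big). \tag{4}$$

The propagating logics also have

$$e(q)=\Delta(q)\vee\bigvee_{r\in R_{sd}[q]}\big(e(r)\wedge\overline{\mathit{under}(r)}\big). \tag{5}$$

The usual inference rule for $+t$ says that the corresponding right-hand side is $1$, and the rule for $-t$ says that it is $0$. The conclusions of a theory therefore form the least solution of its equations in the order $\sqsubseteq$, in which $\frac12$ lies below $0$ and $1$. This solution is reached by iteration from the constant valuation $\frac12$.

We use two standard properties of least solutions. A group of equations that does not depend on the others can be solved first, and unknowns that abbreviate subexpressions can be introduced or eliminated.

The inclusion theorem (Billington et al. 2010) states, among other things, that $+\delta q$ implies $+\sigma q$ and $-\sigma q$ implies $-\delta q$, and likewise for the starred tags. Hence $d\le e$ in the least solution.

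**Lemma 1.** *In the least solution, in each of the four logics, $W(q)=1$ implies $W({\sim}q)=0$.*

*Proof.* For team defeat, choose $r$ maximal, in the transitive closure of $>$, among the rules of $R_{sd}[q]$ with $d(r)=1$. If $s>r$ then $\mathit{beaten}(s)\ne1$ by maximality. Since $\mathit{opp}(q)=0$, this gives $e(s)=0$, and so $d(s)=0$. Thus $\mathit{beaten}(r)=0$. As $e(r)=1$, we obtain $\mathit{opp}({\sim}q)=1$.

For individual defeat, let $r$ give the value $1$ in (4), and let $s\in R_{sd}[{\sim}q]$. If $r\not>s$ then $d(s)\le e(s)=0$. If $r>s$ then $s\not>r$, while $e(r)=1$. In both cases the term for $s$ in $W({\sim}q)$ is $0$. ∎

## 3 Incremental Simulation

Source theories use literals from an infinite language $\Sigma$ and, unless stated otherwise, labels from an infinite set. Their translations may also use new names.

**Definition 2.** A mapping $T$ on theories is an *incremental simulation* of $L_1$ by $L_2$ if the following holds whenever $n\ge1$ and $D_1+\cdots+D_n$ is a theory. The sum $T(D_1)+\cdots+T(D_n)$ is a theory, and its strict and defeasible conclusions about $\Sigma$ in $L_2$ are those of $D_1+\cdots+D_n$ in $L_1$, modulo tags.

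The simulation is *bounded* if $size(T(D))\le f(size(D))$ for some function $f$. We write $L_1\preceq L_2$ if there is a bounded incremental simulation of $L_1$ by $L_2$, and derive $\equiv$ and $\prec$ from $\preceq$ as usual.

Neither $T$ nor $f$ has to be computable. The bounded simulations we construct are of a much more special kind, which we call *macros*. A macro replaces each item, independently of the rest of the theory, by a set of items of proportional size. Its new names are terms built from the names in that item.

**Example 3.** Let $D_i$ consist of

$$r_i:\ \Rightarrow q\qquad\quad s_i:\ \Rightarrow\neg q\qquad\quad r_i>s_i.$$

Every logic concludes $+d\,q$ from $D_i$. For $i\ne j$, the team defeat logics also conclude $+d\,q$ from $D_i+D_j$, but the individual defeat logics conclude $-d\,q$.

The translation of individual defeat in Maher (2012) creates a rule for every opposing pair. It is not incremental, since neither part contains the pair $r_i,s_j$.

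**Theorem 4.**

1. *$\mathbf{DL}(\partial)\equiv\mathbf{DL}(\delta)\prec\mathbf{DL}(\delta^*)\prec\mathbf{DL}(\partial^*)$. All seven simulations between distinct logics in this ordering can be given by macros.*
2. *Suppose source labels are drawn from a fixed set of size $N$. In each of the other five directions, the least possible expansion $\sup_{D\neq\emptyset} size(T(D))/size(D)$ of an incremental simulation is $\Theta(\log N)$.*

The next four sections prove this theorem. Its lower bounds use only sums of two theories, which differ from each other only in their labels. They therefore also exclude every incremental translation that commutes with renaming of labels, whether or not it is bounded.

## 4 Each of the Four Logics Simulates Team Defeat

We first describe a fragment on which the four logics agree. If no rule for a literal $q$ is superior to any rule, then (3) and (4) both become

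$$W(q)=\mathit{one}(q)\wedge\bigwedge_{s\in R[{\sim}q]}\overline{e(s)}. \tag{6}$$

A *clause* $x\leftarrow y_1,\ldots,y_m,\mathit{not}\ z_1,\ldots,\mathit{not}\ z_n$ over new atoms stands for the rule $y_1,\ldots,y_m,z_1',\ldots,z_n'\Rightarrow x$. For each negated atom $z$ it is accompanied by the items

$$\mathit{pos}(z):\ \Rightarrow z'\qquad \mathit{neg}(z):\ z\Rightarrow\neg z'\qquad \mathit{neg}(z)>\mathit{pos}(z),$$

where $z'$ is another new atom. A rule shown without a label has a new label determined by its text.

By (5) and (6), $d(z')=\overline{e(z)}$ and $e(z')=\overline{d(z)}$. If $x$ is defined only by clauses, then $d(x)$ and $e(x)$ are the disjunctions of the corresponding body values. These equations are symmetric in $d$ and $e$. So in all four logics such an atom has a single value, obtained by reading its clauses as a disjunction of conjunctions with *not* as complement, provided the atoms defined in other ways also have $d=e$.

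All our simulations share a *frame*, which takes care of everything except $W$. The frame of a source theory $D$ contains the following.

1. For each fact $q$, the fact $\mathsf{strict}[q]$. For each strict rule $a_1,\ldots,a_n\to q$, the rule $\mathsf{strict}[a_1],\ldots,\mathsf{strict}[a_n]\to\mathsf{strict}[q]$.

2. For each literal $q$ whose atom occurs in $D$, the clauses
$$\mathsf d[q]\leftarrow\mathsf{strict}[q]\qquad \mathsf d[q]\leftarrow\mathsf{win}[q],\mathit{not}\ \mathsf{strict}[{\sim}q]$$
and the *output rules* $\mathsf{strict}[q]\to q$ and $\mathsf{win}[q]\Rightarrow q$.

3. For each rule $r$ with body $a_1,\ldots,a_n$, the clauses $\mathsf{rule}[r]\leftarrow$ and $\mathsf d[r]\leftarrow\mathsf d[a_1],\ldots,\mathsf d[a_n]$. If $r$ is not a defeater, also $\mathsf{claim}[r]\leftarrow\mathsf d[r]$.

4. If the source logic propagates ambiguity, the clauses
   - $\mathsf e[q]\leftarrow\mathsf{strict}[q]$ for each literal in point 2;
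   - $\mathsf e[r]\leftarrow\mathsf e[a_1],\ldots,\mathsf e[a_n]$ for each rule in point 3;
   - $\mathsf e[q]\leftarrow\mathsf e[r],\mathit{not}\ \mathsf{under}[r]$ for each $r\in R_{sd}[q]$;
   - $\mathsf{under}[s]\leftarrow\mathsf d[r]$ for each priority $r>s$.

If the source logic blocks ambiguity, $\mathsf e[\cdot]$ is another name for $\mathsf d[\cdot]$.

**Lemma 5.** *Extend the frame by items that define $\mathsf{win}[\cdot]$ and further new atoms, using only clauses if the target logic propagates ambiguity. Suppose that, after the further atoms are eliminated, the equation for $\mathsf{win}[q]$ is the source expression $W(q)$ in the values $\mathsf d[r]$ and $\mathsf e[r]$. Then the resulting theory has the same strict and defeasible conclusions about $\Sigma$ as $D$.*

*Proof.* Let $\Delta,d,e,W$ denote values in the source. Point 1 copies (1), so the strict values of $\mathsf{strict}[q]$ and of $q$ in the target are $\Delta(q)$.

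The other values of $\mathsf{strict}[q]$ are also $\Delta(q)$. Indeed, $\Delta$ solves their equations. Any solution is $1$ where $\Delta$ is $1$, and, by induction on the derivation of $-\Delta q$, it is $0$ where $\Delta$ is $0$.

No literal of $\Sigma$ occurs in a body, so we can solve for the new atoms first. Their equations are those of the source, with abbreviations. Hence $\mathsf{win}[q]$ has value $W(q)$. By (2) and (6), the output rules give $q$ the defeasible value

$$\Delta(q)\vee\big(\overline{\Delta({\sim}q)}\wedge W(q)\wedge\overline{W({\sim}q)}\big).$$

Lemma 1, applied to $q$ and to ${\sim}q$, gives $W(q)\le\overline{W({\sim}q)}$. So this value is $d(q)$. A literal whose atom does not occur in $D$ has all values $0$ in both theories. ∎

For a team defeat source, we add

$$\mathsf{one}[q]\leftarrow\mathsf{claim}[r]\qquad \mathsf{opp}[{\sim}q]\leftarrow\mathsf e[r],\mathit{not}\ \mathsf{beaten}[r]$$

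for each rule $r$ with head $q$. We add $\mathsf{beaten}[s]\leftarrow\mathsf{claim}[r]$ for each priority $r>s$. Finally, we add $\mathsf{win}[q]\leftarrow\mathsf{one}[q],\mathit{not}\ \mathsf{opp}[q]$ for each literal in point 2.

**Theorem 6.** *$\mathbf{DL}(\partial)$ and $\mathbf{DL}(\delta)$ can be simulated by macros in each of the four logics.*

*Proof.* The added clauses express (3). If $r$ labels no rule then $\mathsf d[r]$ and $\mathsf{claim}[r]$ are $0$, so priorities involving absent rules have no effect. Thus Lemma 5 applies. Each target item is generated by a single source item. Therefore $T(D_1)+\cdots+T(D_n)=T(D_1+\cdots+D_n)$, and the size is linear. ∎

## 5 Team Defeat Does Not Simulate Individual Defeat

In Example 3, two theories that agree about $q$ have a sum that disagrees with both. We show that, under team defeat, this requires a discrepancy at some name that the theories share.

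The *profile* of a theory $P$, in a given logic, has an entry for each name occurring in $P$.

- For an atom, it records the values of $\Delta$, $d$, $e$, $\mathit{one}$ and $\mathit{opp}$ at both of its literals.
- For a label, it records whether $P$ has a rule with that label and, if so, the values of $\mathit{beaten}$ and $\mathit{under}$ at that rule.

An entry has at most $c=3^{10}$ possible contents. Two profiles *agree* if they coincide wherever both have an entry, and otherwise they *clash*. The following counting argument goes back to Hansel (1964).

**Lemma 7.** *If $n$ finite partial functions into a set of size $c$ clash pairwise, then one of them has at least $\log_c n$ entries.*

*Proof.* Choose a function on the union of their domains uniformly at random. It extends a partial function with $m$ entries with probability $c^{-m}$. These $n$ events are disjoint, so one has probability at most $1/n$. ∎

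Suppose the profiles of $P_1$ and $P_2$ agree. Their *joint valuation* gives each literal the values it has in any $P_i$ containing its atom, and gives other literals the value $0$.

**Lemma 8.** *Suppose the profiles of $P_1$ and $P_2$ agree, and $P_1+P_2$ is a theory. The joint valuation satisfies equation (1) for $P_1+P_2$ and, in a propagating logic, equation (5). In a team defeat logic it satisfies all the equations.*

*Proof.* Under the joint valuation, a rule has the same body values as in any $P_i$ that contains it.

Consider a priority between two rules of the sum. It belongs to some $P_i$, so both labels occur in $P_i$. By agreement, both label rules of $P_i$. It follows that $\mathit{beaten}(s)$, evaluated in the sum, is the disjunction of its values in those $P_i$ that contain $s$. These values are equal, so $\mathit{beaten}(s)$ is unchanged. The same holds for $\mathit{under}(s)$.

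Consequently every disjunct in (1), (5), $\mathit{one}(q)$ and $\mathit{opp}(q)$ keeps the value it had in the part it came from. Each of these expressions is therefore the disjunction of its values in those $P_i$ that contain the atom of $q$. Again these values are equal, so the expression is unchanged. Under team defeat, (2) and (3) now follow. ∎

**Theorem 9.** *Let $T$ be an incremental simulation of $\mathbf{DL}(\partial^*)$ or $\mathbf{DL}(\delta^*)$ by $\mathbf{DL}(\partial)$ or $\mathbf{DL}(\delta)$. For the theories $D_1,\ldots,D_n$ of Example 3, some $T(D_i)$ has size at least $\log_c n$. In particular, $T$ is not bounded.*

*Proof.* Suppose the profiles of $T(D_i)$ and $T(D_j)$ agree, where $i\ne j$. Their joint valuation has $d(q)=1$, and by Lemma 8 it solves the equations of the sum. The least solution lies below it in $\sqsubseteq$, and so does not have $d(q)=0$. But the sum must conclude $-d\,q$.

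Hence the $n$ profiles clash pairwise, and Lemma 7 applies. All the $D_i$ have the same size, so $T$ is not bounded. ∎

Logic programs face the same obstacle. We say that a program concludes $+q$ if $q$ is true in all its intended models, and $-q$ if $q$ is false in all of them.

**Theorem 10.** *Consider propositional disjunctive programs under the stable semantics, or propositional normal programs under the well-founded semantics. Suppose each of $\Pi_1,\ldots,\Pi_n$ concludes $+q$ but not $-q$, and $\Pi_i\cup\Pi_j$ concludes $-q$ for $i\neq j$. Then some $\Pi_i$ has at least $\log_3n$ atoms. Hence neither formalism admits a bounded incremental simulation of individual defeat.*

*Proof.* Each $\Pi_i$ has an intended model $M_i$, and $q$ is true in it. Suppose $M_i$ and $M_j$ agree on their common atoms, and let $M$ combine them.

The reduct of $\Pi_i\cup\Pi_j$ by $M$ is the union of the two separate reducts, so $M$ is a model of it. A smaller model would restrict to a smaller model of one of the separate reducts. Thus $M$ is stable, which contradicts the conclusion $-q$.

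The same argument applies to three-valued stable models, and the well-founded model is the $\sqsubseteq$-least of these (Przymusinski 1990). In both cases the $M_i$ clash pairwise, and Lemma 7 applies. ∎

## 6 Ambiguity

By Theorem 6, the two treatments of ambiguity are interchangeable under team defeat. Under individual defeat only one direction remains.

To simulate $\mathbf{DL}(\delta^*)$ we extend its frame as follows. For each rule $r$ with head $q$ we add

$$\mathit{for}(r):\ \mathsf{claim}[r]\Rightarrow\mathsf{win}[q]\qquad \mathit{against}(r):\ \mathsf e[r]\leadsto\neg\mathsf{win}[{\sim}q].$$

For each priority $r>s$ we add $\mathit{for}(r)>\mathit{against}(s)$.

**Theorem 11.** *$\mathbf{DL}(\delta^*)$ can be simulated by a macro in $\mathbf{DL}(\partial^*)$.*

*Proof.* The new priorities are acyclic, and the rules they relate oppose each other. In $\mathbf{DL}(\partial^*)$, equations (2) and (4) give $\mathsf{win}[q]$ the value

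$$\bigvee_{r\in R[q]}\Big(\mathsf{claim}[r]\wedge\bigwedge_{s\in R[{\sim}q],\ r\not>s}\overline{\mathsf e[s]}\Big).$$

Since $\mathsf{claim}[r]$ is $0$ for defeaters and $\mathsf d[r]$ otherwise, this is the source expression $W(q)$. Lemma 5 applies. ∎

For the converse, let $D_i'$ be $D_i$ together with the rules $\Rightarrow p$ and $q\Rightarrow\neg p$, whose labels do not depend on $i$. Then $D_i'$ concludes $-\partial^*p$, while $D_i'+D_j'$ concludes $+\partial^*p$ for $i\ne j$. Here the conflict between the two parts creates a positive conclusion.

**Theorem 12.** *If $T$ is an incremental simulation of $\mathbf{DL}(\partial^*)$ by $\mathbf{DL}(\delta^*)$, then one of $T(D_1'),\ldots,T(D_n')$ has size at least $\frac13\log_c n$. In particular, $T$ is not bounded.*

*Proof.* Two target theories may share rules but give them different priorities, so we enlarge the profiles. In a theory $P$, a *threat* to a rule $r$ is an opposing rule $s$ with $e(s)\neq0$. Call $r$ *heavy* if it is superior to at least half of its threats. We add entries for pairs of labels:

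- $(r,s)$ has the entry *yes* if $r>s$ is in $P$;
- $(r,s)$ has the entry *no* if $r$ is heavy, $s$ is a threat to $r$, and $r>s$ is not in $P$.

There are no more *no* entries than *yes* entries. So the profile has at most $3\,size(P)$ entries.

Suppose $P=P_1+P_2$ is a theory, the enlarged profiles agree, and $v$ is the joint valuation. By Lemma 8, $v$ satisfies (1) and (5) for $P$. In particular, it agrees with all strict conclusions of $P$. We show by induction on derivations in $P$ that $+\delta^*q$ implies $d(q)=1$ in $v$, and $-\sigma^*q$ implies $e(q)=0$ in $v$. These two inference rules use only each other and the strict conclusions.

The case of $-\sigma^*q$ follows from the induction hypothesis, because $v$ satisfies (5). The case where $+\delta^*q$ comes from $+\Delta q$ is immediate.

Otherwise, in $v$ we have $\Delta({\sim}q)=0$ and $d(r)=1$ for some $r\in R_{sd}[q]$. Moreover, $r$ is superior in $P$ to every member of

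$$S=\{s\in R[{\sim}q] : e(s)\ne0\text{ in }v\}.$$

If $S$ is empty, choose a part $P_i$ that contains $r$. If not, choose a part $P_i$ that contains at least half of the priorities $r>s$ with $s\in S$. By agreement, $r$ and those $s$ are rules of $P_i$.

The threats to $r$ in $P_i$ are the members of $S\cap P_i$, so $r$ is heavy in $P_i$. For each such threat $s$, the priority $r>s$ is in one of the two parts. The entry for $(r,s)$ in the profile of $P_i$ therefore cannot be *no*. Hence $r$ is superior in $P_i$ to all its threats. So $d(q)=1$ in $P_i$, and hence in $v$. This completes the induction.

Now $T(D_i')+T(D_j')$ concludes $+\delta^*p$, and neither summand does. Their profiles must therefore clash, and Lemma 7 applies. ∎

Theorems 6, 9, 11 and 12 prove the first part of Theorem 4. With $N$ labels we can take $n=\lfloor N/2\rfloor-1$, which gives the lower bounds in the second part.

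## 7 Reading the Labels

To simulate individual defeat, a rule must detect the opposing rules over which it has *no* priority, although no item mentions them together. With $N\geq 2$ labels, we can cover these rules by subtrees of a binary tree. This is the complete subtree method of broadcast encryption (Naor et al. 2001).

Identify the labels with bit strings of length $m=\lceil\log_2N\rceil$. Let $s_{\le i}$ be the prefix of $s$ of length $i$, and let $s^{i}$ be that prefix with its last bit changed. The empty string is $\epsilon$. For each rule $r$ with head $q$, we add to the frame

$$\begin{array}{ll}
\mathsf{live}[q,r_{\le i}]\leftarrow\mathsf e[r] & (0\le i\le m)\\
\mathsf{side}[r,i]\leftarrow\mathsf{live}[q,r^{i}] & (1\le i\le m)\\
\mathsf{blocked}[r]\leftarrow\mathsf{live}[{\sim}q,\epsilon],\ \mathit{not}\ \mathsf{mark}[r,\epsilon]\\
\mathsf{win}[q]\leftarrow\mathsf{claim}[r],\ \mathit{not}\ \mathsf{blocked}[r].
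\end{array}$$

For each priority $r>s$, we add

$$\begin{array}{ll}
\mathsf{mark}[r,s_{\le i}]\leftarrow\mathsf{rule}[s] & (0\le i\le m)\\
\mathsf{blocked}[r]\leftarrow\mathsf{side}[s,i],\ \mathit{not}\ \mathsf{mark}[r,s^{i}] & (1\le i\le m).
\end{array}$$

**Theorem 13.** *For theories over $N\ge2$ labels, $\mathbf{DL}(\partial^*)$ and $\mathbf{DL}(\delta^*)$ have incremental simulations with expansion $O(\log N)$ in each of the four logics.*

*Proof.* The translation acts item by item and adds $O(m)$ symbols per item. The value of $\mathsf{live}[q,w]$ is the disjunction of $\mathsf e[s]$ over the rules $s\in R[q]$ whose labels begin with $w$.

Fix $r\in R[q]$, and let $S\subseteq R[{\sim}q]$ be the set of rules inferior to $r$. Call a string *marked* if it is a prefix of a label in $S$. Then $\mathsf{mark}[r,w]$ is $1$ for marked $w$ and $0$ otherwise.

If $S$ is empty, $\mathsf{blocked}[r]$ equals $\mathsf{live}[{\sim}q,\epsilon]$. Otherwise it is the disjunction of $\mathsf{live}[{\sim}q,w]$ over the unmarked strings $w$ that have a marked sibling. A label in $S$ has no such prefix. A label outside $S$ has one, namely its shortest unmarked prefix. In both cases

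$$\mathsf{blocked}[r]=\bigvee_{s\in R[{\sim}q],\ r\not>s}\mathsf e[s].$$

So $\mathsf{win}[q]$ expresses (4), and Lemma 5 applies. ∎

This completes the proof of Theorem 4.

## 8 What Team Defeat Can Simulate

We now allow other ways of deciding a conflict.

A *conflict graph* is a finite acyclic directed graph, with edges written $x>y$. Each vertex has a side (pro or con), a kind (defeater or not) and a status in $\{0,\frac12,1\}$. Edges join opposite sides. In a theory, the graph $G_q$ has the rules for $q$ on the pro side and those for ${\sim}q$ on the con side. Its edges are the priorities between them, and $r$ has status $d(r)$.

A *condition* is a first-order sentence $\varphi$ built from $=$, $>$, tests of side and kind, and a predicate $\mathit{app}(x)$ whose value is the status of $x$. It is evaluated with the connectives of Section 2, with $\exists$ as maximum and $\forall$ as minimum. This makes the negative inference rule the strong negation of the positive one, as the framework **DL** requires.

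A condition is *consistent* if, whenever $\varphi(G)=1$, its value is $0$ after the sides of $G$ are exchanged. Its value on the empty graph is then $0$. For consistent $\varphi$, the logic $\mathbf{DL}(\varphi)$ is given by (1) and (2), with $W(q)=\varphi(G_q)$.

By the proof of Lemma 1, $\mathbf{DL}(\partial)$ and $\mathbf{DL}(\partial^*)$ have this form. Lemma 5 holds for any source $\mathbf{DL}(\varphi)$, with consistency in place of Lemma 1.

**Definition 14.** A *folding* is a surjection $h:G\to H$ of conflict graphs that preserves edges, side, kind and status, such that every edge at $h(x)$ is the image of an edge at $x$. A condition is *invariant* if $\varphi(G)=\varphi(H)$ whenever $G$ folds onto $H$.

For example, the conflict graph of $D_i+D_j$ folds onto that of $D_i$. So individual defeat is not invariant.

**Theorem 15.** *For a consistent first-order condition $\varphi$, the following are equivalent.*

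- *(a) $\mathbf{DL}(\varphi)\preceq\mathbf{DL}(\partial)$.*
- *(b) $\varphi$ is invariant.*
- *(c) $\mathbf{DL}(\varphi)$ can be simulated by a macro in each of the four logics.*

Clearly (c) implies (a). We prove the other two implications in turn.

### 8.1 Invariance is necessary

A bounded translation may treat different labels quite differently. We first find infinitely many labels that it treats alike. We use the theorem of Erdős and Rado (1950): a function on increasing tuples of natural numbers of a fixed length, restricted to a suitable infinite set, is an injective function of a fixed subtuple.

**Lemma 16.** *Let $T$ be bounded. Consider finitely many families of theories of bounded size, each indexed by increasing tuples of natural numbers of a fixed length at most $2$. There is an infinite index set $I$ on which the translations in each family follow a fixed template. Every name in a template has the form $g(\bar u)$, where $\bar u$ is a fixed, possibly empty, subtuple of the indices. The functions $g$ are injective and have pairwise disjoint ranges.*

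*Proof.* Write the translations as strings. By Ramsey's theorem, we may assume that the strings in each family differ only in their names. By the Erdős–Rado theorem, we may assume that the name at each position is an injective function $g$ of a fixed subtuple. By Ramsey's theorem again, we may assume that whether $g(\bar u)=g'(\bar v)$ depends only on $g$, $g'$ and the relative order of the indices involved.

Now keep only every second index. Suppose $g(\bar u)=g'(\bar v)$, and some index occurs in just one of the two tuples. Replacing it by the next discarded index preserves the relative order, and hence the equality. This contradicts injectivity. So $\bar u=\bar v$, and then $g$ and $g'$ are the same function. ∎

Names with empty $\bar u$ are called *constant*. By removing finitely many indices, we may assume that a given atom $q$ occurs only as a constant.

*Proof that (a) implies (b).* Let $T$ be the simulation. We apply Lemma 16 to the following families of *modules*.

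- The single theory $\{u\to u,\ \neg u\to\neg u\}$.
- For each side, kind and status, the family of single rules labelled $r_i$. The head is $q$ or $\neg q$, and the arrow is $\Rightarrow$ or $\leadsto$. The body is $\emptyset$, $\{u\}$ or $\{z\}$ for status $1$, $\frac12$ or $0$, where $z$ has no rules.
- The single priorities $r_i>r_j$, for $i<j$.

Given a conflict graph $G$, number its vertices by elements of $I$ so that edges lead from smaller to larger indices. Take the first module, together with one module for each vertex and each edge. In their sum, $d(u)=\frac12$ and $d(z)=0$ by (2), and so $d(q)=\varphi(G)$. Let $P_G$ be the sum of their translations.

Let $h:G\to H$ be a folding, with both graphs numbered in this way. Extend $h$ to modules, and to names by $h(g(\bar u))=g(h(\bar u))$. This is well defined by Lemma 16, and it maps the translation of a module $X$ isomorphically onto that of $h(X)$.

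Suppose a name $g(\bar u)$ occurs in $P_G$, and its image occurs in $T(Y)$ for a module $Y$ of $H$. Then $Y=h(X)$ for a module $X$ of $G$ such that $T(X)$ has $g(\bar u)$ in the same place. For empty $\bar u$, this holds because $h$ is onto vertices and edges. For $\bar u=(i)$, the module $Y$ is the vertex $h(i)$ or an edge at it, and the definition of folding applies. For $\bar u=(i,j)$, we take $X$ to be that edge.

Write the equations of $\mathbf{DL}(\partial)$ in the form used in Section 4. Each unknown then belongs to one name, and is a disjunction of terms contributed by single items that mention that name. By the preceding paragraph, the terms for the image of an unknown are exactly the images of its terms. By induction, every unknown of $P_G$ has the same value as its image at each stage of the iteration. Since $q$ is constant, $\varphi(G)=\varphi(H)$. ∎

### 8.2 Invariance is sufficient

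We adapt Otto's (2004) method of locally acyclic covers to three-valued conditions.

Let $\rho$ be either $\sqsubseteq$ or the *compatibility* relation $\smile$, where $a\smile b$ means $\{a,b\}\ne\{0,1\}$. Both relations are reflexive, and both are preserved by complement, minimum and maximum.

For vertices of two conflict graphs, let $x\,\rho_0\,y$ mean that they have the same side and kind, and $\rho$-related statuses. Let $x\,\rho_{m+1}\,y$ mean that $x\,\rho_0\,y$ and that, in each edge direction, every neighbour of either vertex has a $\rho_m$-related partner among the neighbours of the other. Let $G\,\rho_m\,H$ mean that every vertex of either graph has a $\rho_m$-related partner in the other. Note that $\rho_{m+1}$ implies $\rho_m$.

**Lemma 17.** *Let $\varphi$ be invariant, of quantifier depth at most $k\ge1$, and let $\ell=2^k$. If $G\,\rho_\ell\,H$, then $\varphi(G)\,\rho\,\varphi(H)$.*

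*Proof.* We enlarge $G$ in three steps.

1. Replace each vertex by $\ell$ copies, joining two copies whenever the originals were joined.
2. Replace the current graph $(V,E)$ by the graph on $V\times\mathbb Z_2^E$ that has an edge $(x,w)>(y,w+1_f)$ for every $w$ and every edge $f=(x>y)$. A cycle in the new graph projects to a closed walk that never immediately reverses and uses each edge an even number of times. So the length of the shortest undirected cycle at least doubles. Repeat until there is no cycle of length at most $\ell$.
3. Take $k$ disjoint copies.

The resulting graph $G'$ folds onto $G$, and each edge at the image of $x$ has $\ell$ preimages at $x$. Construct $H'$ likewise, and relate vertices by $\rho_m$ when their images are so related. By invariance, it suffices to compare $G'$ and $H'$.

Paths below may traverse edges in either direction. Call a subgraph *$m$-closed* if it contains every path of length at most $m$ whose ends it contains. We play the $k$-round Ehrenfeucht–Fraïssé game. With $j$ rounds left, the duplicator maintains an isomorphism $f:A\to B$ of directed subgraphs that matches the chosen vertices, such that

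- $A$ and $B$ are $2^j$-closed;
- each has at most $2^k-2^j$ vertices and meets at most $k-j$ of the copies;
- $x\,\rho_{2^j}\,f(x)$ for every $x\in A$.

Initially both subgraphs are empty. Suppose the spoiler chooses $x\in G'$; the other case is symmetric.

If $x$ is at distance more than $2^{j-1}$ from $A$, choose a $\rho_\ell$-partner in a copy that does not meet $B$. Adding the two vertices preserves the requirements.

Otherwise take a shortest path $x_0,\ldots,x_t=x$ from $A$, possibly of length $0$. Starting from $y_0=f(x_0)$, choose a path $y_0,\ldots,y_t$ with the same edge directions and with $x_i\,\rho_{2^j-i}\,y_i$. At each step there are at least $\ell$ candidates. So we can avoid $B$ and the vertices already used, which number fewer than $\ell$. Add the two paths to $A$ and $B$.

Only closure needs checking, and the argument is the same for $A$ and $B$. If the new subgraph is not $2^{j-1}$-closed, then some path $Q$ of length at most $2^{j-1}$ meets it only in its two ends. If both ends lie on the added path, there is a cycle of length at most $2^j$, which is impossible. Otherwise, extend $Q$ along the added path to its start if necessary. This gives a path of length at most $2^j$ that violates the closure of the old subgraph.

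At the end the subgraphs are $1$-closed, and hence induced. So atomic formulas have $\rho$-related values at the chosen vertices. By induction on formulas, the same holds for formulas of depth at most $j$ when $j$ rounds remain. At a quantifier, the strategy pairs each value on either side with a related value on the other, so the maxima and minima are related. ∎

*Proof that (b) implies (c).* Take $\ell$ as in Lemma 17. For $\circ\in\{<,>\}$, let $\Diamond_\circ\psi$ and $\Box_\circ\psi$ be the maximum and minimum of $\psi$ over the neighbours in that direction.

For a vertex $x$ of $G$, let $\chi_x^0$ test for the side and kind of $x$. Conjoin it with $\mathit{app}$ if $x$ has status $1$, and with $\overline{\mathit{app}}$ if $x$ has status $0$. Define

$$\chi_x^{m+1}=\chi_x^0\wedge\bigwedge_{\circ}\Big(\bigwedge_{x\circ x'}\Diamond_\circ\chi_{x'}^m\ \wedge\ \Box_\circ\bigvee_{x\circ x'}\chi_{x'}^m\Big),$$

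$$\chi_G=\bigwedge_{x\in G}\exists y\,\chi_x^\ell(y)\ \wedge\ \forall y\bigvee_{x\in G}\chi_x^\ell(y).$$

By induction on $m$, $\chi_x^m(y)=1$ iff $x\sqsubseteq_m y$, and $\chi_x^m(y)\neq0$ iff $x\smile_m y$. Hence $\chi_G(H)=1$ iff $G\sqsubseteq_\ell H$, and $\chi_G(H)\ne0$ iff $G\smile_\ell H$.

After repeated conjuncts and disjuncts are removed, there are only finitely many formulas $\chi_G$. Let $\alpha$ be the disjunction of those with $\varphi(G)=1$, and $\beta$ the disjunction of those with $\varphi(G)=0$. We claim that

$$\varphi=\alpha\vee\big(\tfrac12\wedge\overline\beta\big). \tag{7}$$

Note that $\chi_H(H)=1$. If $\varphi(H)=1$ then $\alpha(H)=1$. If $\varphi(H)=0$ then $\beta(H)=1$, and $\alpha(H)=0$ by Lemma 17 for $\smile$. If $\varphi(H)=\frac12$ then neither $\alpha(H)$ nor $\beta(H)$ is $1$, by Lemma 17 for $\sqsubseteq$. In each case (7) holds.

It remains to evaluate (7) by clauses. Eliminate $\Box$ and $\forall$ using complements. For each subformula $\psi$ with a free variable and each label $r$, use atoms $\psi[r,+]$ and $\psi[r,-]$ for its value at $r$ when $r$ is regarded as pro or as con. For each closed subformula and each literal $q$, use an atom $\psi[q]$.

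- A rule $r$ contributes the clauses for the atomic formulas and Boolean connectives at $r$, with $\mathit{app}$ read as $\mathsf d[r]$.
- A priority $r>s$ contributes $(\Diamond_>\psi)[r,\pm]\leftarrow\psi[s,\mp],\mathsf{rule}[s]$ and $(\Diamond_<\psi)[s,\pm]\leftarrow\psi[r,\mp],\mathsf{rule}[r]$.
- A rule $r$ for $q$ contributes $(\exists\psi)[q]\leftarrow\psi[r,+]$ and $(\exists\psi)[{\sim}q]\leftarrow\psi[r,-]$.
- Each literal in point 2 of the frame receives clauses for the outer connectives, ending with $\mathsf{win}[q]$. The constant $\frac12$ is supplied by $\mathsf{half}\leftarrow\mathsf{half}$.

These add a bounded number of symbols per literal or item, and make $\mathsf{win}[q]$ express $\varphi(G_q)$. Lemma 5 completes the proof. ∎

### 8.3 Teams of bounded size

For $k\geq1$, let $\varphi_k$ say that there are applicable pro rules $r_1,\ldots,r_k$, not necessarily distinct and none a defeater, such that every con rule is inapplicable or inferior to some $r_i$. Its value is at most that of (3), so it is consistent. Clearly $\mathbf{DL}(\varphi_1)=\mathbf{DL}(\partial^*)$.

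**Theorem 18.** *$\mathbf{DL}(\partial)\prec\mathbf{DL}(\varphi_1)\prec\mathbf{DL}(\varphi_2)\prec\cdots$. No consistent first-order condition $\varphi$ has $\mathbf{DL}(\varphi_k)\preceq\mathbf{DL}(\varphi)$ for all $k$.*

*Proof.* The first step is part of Theorem 4. Equation (6) holds in every $\mathbf{DL}(\varphi_k)$, so Lemma 5 applies to these targets as well.

To simulate $\varphi_k$ by $\varphi_{k+1}$, extend the frame as in Theorem 11, with a new atom $\mathsf w[q]$ in place of $\mathsf{win}[q]$. Add a rule $\Rightarrow\mathsf w[q]$ and a defeater $\leadsto\neg\mathsf w[q]$ inferior to it. A team can succeed only by including the added rule, so

$$\mathsf w[q]=\varphi_k(G_q)\vee\bigwedge_{s\in R[{\sim}q]}\overline{\mathsf d[s]}.$$

The clauses $\mathsf{win}[q]\leftarrow\mathsf w[q],\mathsf{claim}[r]$, for $r\in R[q]$, conjoin this with $\mathit{one}(q)$. The result is $\varphi_k(G_q)$.

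Now let $\varphi$ have quantifier depth at most $m\geq1$, and suppose $T$ witnesses $\mathbf{DL}(\varphi_m)\preceq\mathbf{DL}(\varphi)$. Apply Lemma 16 to the theories $D_i$ of Example 3, and renumber the indices. Let $P_n=T(D_1)+\cdots+T(D_n)$. Since $P_2$ is a theory, a rule with a constant label contains only constant names.

We claim that, at each stage of the iteration, the values of a literal over a name $g()$ or $g(i)$ depend neither on $i$ nor on whether $n$ is $m$ or $m+1$. Assume this for one stage. Equation (1) preserves it, because repeated disjuncts have no effect.

A literal over $g(i)$ has the same conflict graph, up to isomorphism, in all cases. The conflict graph of a constant literal consists of a fixed core and $n$ identical parts, attached alike to the core and not to each other. By matching parts, the duplicator wins the $m$-round game between the graphs for $m$ and $m+1$. So $\varphi$ has the same value on both, and the claim follows.

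Thus $P_m$ and $P_{m+1}$ agree on $q$. But $\mathbf{DL}(\varphi_m)$ concludes $+d\,q$ from $m$ of the $D_i$, and $-d\,q$ from $m+1$ of them. This contradiction proves the second statement. Since $\varphi_k$ has depth $k+1$, it also proves that the chain is strict. ∎

## 9 Discussion

Figure 1 places the classification beside the earlier ones.

| Criterion | Relative expressiveness |
|---|---|
| Addition of facts (Maher 2012; 2013) | $\partial\equiv\partial^*\equiv\delta\equiv\delta^*$ |
| Addition of rules (Maher 2012; 2013) | $\partial\equiv\partial^*$ and $\delta\equiv\delta^*$, the two pairs being incomparable |
| Bounded incremental simulation | $\partial\equiv\delta\prec\delta^*\prec\partial^*$ |

*Figure 1. The four logics under three criteria.*

The rows do not contradict one another. The earlier separation by ambiguity relies on rules that are added without being translated, and it disappears for team defeat once they are translated. The earlier equivalence of the two forms of defeat relies on the translation seeing all priorities at once. Team defeat uses a priority only when it is present, so the priority can carry its own translation. Individual defeat depends on the absence of a priority, and there may be no part of the theory that mentions both rules.

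Theorem 13 marks the limit of the separation. If names are measured in bits, that translation has polynomial size. The hierarchy therefore concerns size in symbols, as in Maher (2012), and translations that treat labels as opaque.

Our criterion has several precedents. Antoniou et al. (2001) defined incrementality for transformations within $\mathbf{DL}(\partial)$, and Definition 2 extends it to translations between logics. Macro expressibility is due to Felleisen (1991). Modular translations have been used to compare nonmonotonic formalisms by Gottlob (1995) and Janhunen (2006), among others.

Parts of the constructions are also known. The private copy of the strict rules follows the normal form of Antoniou et al. (2001). The encoding of *not* appears in Maher (2012), and Maier (2013) gives related translations for Nute's logics. The clauses of Section 4 are a ground form of the meta-programs of Maher and Governatori (1999) and Antoniou et al. (2000). Those meta-programs handle individual defeat by using variables, and Theorem 10 shows that their grounding cannot be replaced by a bounded incremental translation.

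Theorem 15 belongs to the line of modal characterization theorems of van Benthem (1976), Rosen (1997) and Otto (2004). Equation (7) follows the usual representation of monotone three-valued functions (Blamey 1986). The necessity argument parallels the use of graph coverings by Angluin (1980), and of Ramsey's theorem by Naor and Stockmeyer (1995), in distributed computing. The contribution here is that the resulting invariance is exactly the condition for translation into team defeat.

## 10 Conclusion

Under bounded incremental simulation, the four principal logics of **DL** occupy three levels, with team defeat at the bottom and $\mathbf{DL}(\partial^*)$ at the top. An implementation of $\mathbf{DL}(\partial^*)$ supports all four through linear macros, and no other of the four has this property. Among ambiguity blocking logics with consistent first-order conditions, team defeat simulates precisely the invariant ones, and there is no most expressive logic.

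We have not characterized the logics that $\mathbf{DL}(\delta^*)$ or $\mathbf{DL}(\partial^*)$ can simulate. The position of the well-founded defeasible logics also remains to be determined.
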